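# On the Power of Discontinuous Dependencies in Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies *Categorial Dependency Grammars* (CDG) whose analyses must be trees. We show that the original CDG calculus, whose $k$-valued classes are learnable from strings, generates every language of nondeterministic linear time, and that one 2-valued CDG generates an NP-complete language. In the current calculus, the tree condition lets a discontinuous dependency transmit one bit, and asymptotically no more. Precisely, for regular $R$, the language $\{ww \mid w\in R\}$ is generated if the growth rate of $R$ is below 4, and is not if it is above 4. Tree parsing is again NP-complete for a fixed grammar. Finally, we show that dropping the "first available" pairing principle gives grammars which generate only trees, are parsed in polynomial time and remain learnable.

## 1.1 Introduction

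A dependency grammar describes a sentence by a tree on its words. When the tree may be non-projective, one would like to keep two properties of projective grammars: parsing in polynomial time, and learnability from positive data in the sense of Gold (1967). CDGs were introduced by Dikovsky (2004) as a polynomially parsable formalism for such trees. Béchet, Dikovsky, Foret and Moreau (2004) proved that $k$-valued CDGs without optional or iterative categories are learnable from strings. Their proof rests on a count: a tree on $n$ words has only $n-1$ dependencies. They propose this bound on the interactions between words as a possible explanation of learnability. We ask how much these few interactions can do.

The usual view is that they can only count. In the *generalized* CDGs of Dekhtyar and Dikovsky (2008) and Dekhtyar et al. (2015), each kind of discontinuous dependency acts as a counter. This gives polynomial parsing for each fixed grammar, and it supports the conjecture that CDGs do not generate the copy language. NP-completeness is known when the grammar is part of the input, as it is for other non-projective formalisms (Neuhaus and Bröker (1997)). It is also known for the multimodal extension of CDGs, which adds explicit constraints on crossings (Dekhtyar et al. (2015)). But the structures assigned by generalized CDGs need not be trees.

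We show that this view fails for trees, because the absence of cycles can be used to compare distant parts of a sentence.

- The calculus of Béchet et al. (2004) generates all of $\mathrm{NTIME}(n)$ (Theorem 10). Unless $\mathrm P=\mathrm{NP}$, it has no polynomial parser, even for one fixed 2-valued grammar.
- Generalized CDGs restricted to trees have a sharp capacity of one bit per dependency (Theorem 14). They generate the copy language on three letters but not on five, and they generate NP-complete languages. The same proof confirms the copy conjecture when trees are not required.
- The hardness is due to the principle that a valency is paired with the first available dual one. With free pairing, a tree can be found in polynomial time (Theorem 21).

We do not decide the critical case of four letters.

## 1.2 Categorial Dependency Grammars

### 1.2.1 Valencies and categories

$W$ is a finite set of words, and all languages are subsets of $W^+$. Each name $d$ gives four *valencies*. The valencies $\nearrow d$ and $\nwarrow d$ are *positive* and belong to governors. The valencies $\searrow d$ and $\swarrow d$ are *negative* and belong to subordinates. They form two *dual pairs*, $(\nearrow d,\searrow d)$ and $(\swarrow d,\nwarrow d)$. In each pair the first valency is *opening* and the second is *closing*.

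**Definition 1** *A* category *has the form $[L_k\backslash\dots\backslash L_1\backslash H/R_1/\dots/R_m]$. Its* head *$H$ is an elementary name, a negative valency $v$, or an* anchored *negative valency $\#(v)$. Each* argument *is an elementary name $C$, one of $C^?,C^*,C^+$ (optional, iterative, repetitive), an anchored valency, or a positive valency ($\nwarrow d$ on the left, $\nearrow d$ on the right).*

A grammar assigns finitely many categories to each word and has a root name $S$. It is *$k$-valued* if no word has more than $k$ categories, and *rigid* if $k=1$.

### 1.2.2 The sequential calculus

We call *sequential* the calculus used by Béchet et al. (2004).

**Definition 2** *The following rules and their mirror images rewrite factors of a string of categories.*

**L.** $C\,[C\backslash\alpha]\vdash\alpha$ *for elementary $C$.*

**ω.** $C\,[C^?\backslash\alpha]\vdash\alpha$, $\quad C\,[C^*\backslash\alpha]\vdash[C^*\backslash\alpha]$, $\quad C\,[C^+\backslash\alpha]\vdash[C^*\backslash\alpha]$, $\quad[C^?\backslash\alpha]\vdash\alpha$, $\quad[C^*\backslash\alpha]\vdash\alpha$.

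**A.** $\#(v)\,[\#(v)\backslash\alpha]\vdash v\ \alpha$.

**D.** $\swarrow d\ \ \Gamma\ [\nwarrow d\backslash\alpha]\vdash\Gamma\ \alpha$, *provided that none of $\swarrow d$, $\#(\swarrow d)$, $\nwarrow d$ occurs in $\Gamma$, even inside a category.*

*A sentence belongs to $L_{seq}(G)$ if some string of categories assigned to it reduces to $S$.*

Each category in a derivation belongs to one word of the sentence. It leaves the string only after being reduced to its head, and its word then receives a governor. So the dependencies always form a tree.

### 1.2.3 Grammars with potentials

In the current form of CDGs (Dekhtyar et al. (2015)), a word receives *types* $B^P$. Here $B$ is a category built from local names, and the *potential* $P$ is any string of valencies. Some local names are *anchors*: they fix word order but create no dependency. The others, including $S$, are *ordinary*. As usual, the anchors in $B$ place no restriction on $P$.

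**Definition 3** *An* analysis *of a sentence consists of:*

1. *a choice of a type for each word;*
2. *a* local proof*, which reduces the parts $B$ to $S$ by* **L** *and* **ω***, anchors being cancelled like other names;*
3. *a* pairing*, that is, a bijection from the opening to the closing occurrences in the concatenated potentials, which sends each occurrence to a later dual one.*

*The pairing is* first available (FA) *if, for each dual pair, it is the usual matching of brackets.*

In a cancellation, the result inherits the head word of the functor. Cancelling an ordinary name creates a dependency from this word to the head word of the argument. Two paired valencies create a dependency from the word of the positive one to the word of the negative one. A *tree analysis* is one whose dependencies form a tree rooted in the head word of the local proof.

**Definition 4** *$L_{gen}(G)$ is the set of sentences having an FA analysis, $L_{FA}(G)$ the set of those having an FA tree analysis, and $L_{free}(G)$ the set of those having a tree analysis with any pairing.*

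$L_{gen}$ is the language of a generalized CDG. Call a type *proper* if it has an ordinary head and no negative valency, or an anchor head and exactly one negative valency. Only proper types occur in tree analyses, so for $L_{FA}$ and $L_{free}$ we discard the others. In any analysis, the head word then has no governor and every other word has exactly one. Being a tree, being acyclic and being connected as an undirected graph are therefore equivalent.

## 1.3 Linear time, connectivity and assembly

$\mathrm{NTIME}(n)$ is the class of languages accepted in linear time by nondeterministic multitape Turing machines. By padding, it contains NP-complete languages.

**Theorem 5** [Book and Greibach 1970] *Every language of $\mathrm{NTIME}(n)$ has the form $h(K_1\cap K_2\cap K_3)$, where the $K_r$ are context-free and $h$ is a letter-to-letter morphism.*

Consider operations $push_r(A)$ and $pop_r(A)$ on three stacks with disjoint alphabets. A sequence of operations is *correct* if it can be executed from empty stacks and leaves them empty.

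**Corollary 6** *For $L\in\mathrm{NTIME}(n)$ there is a finite set of* moves*, some of them* initial*, each having a letter and a list of at most three pops and six pushes, with the following property. A string belongs to $L$ iff it is spelled by a sequence of moves in which exactly the first is initial and whose operations form a correct sequence.*

**Proof:** Take grammars for the $K_r$ in quadratic Greibach normal form, with disjoint nonterminals. A move consists of a terminal $z$ and one rule $A_r\to z\beta_r$, $|\beta_r|\le2$, from each grammar. Its letter is $h(z)$. For each $r$, it pops $A_r$ and pushes $\beta_r$ from right to left. In an initial move the $A_r$ are the axioms and the pops are omitted. Correct sequences are then exactly the triples of leftmost derivations of a common string. ■

The next lemma is the rank bound behind the method of Cygan et al. (2011) and Bodlaender et al. (2015).

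**Lemma 7** *Let $A_1,\dots,A_N,B_1,\dots,B_N$ be undirected graphs such that the vertex sets of $A_i$ and $B_j$ always intersect in the same nonempty set $Y$. If $A_i\cup B_j$ is connected exactly when $i=j$, then $N\le2^{|Y|}$.*

**Proof:** Fix $y\in Y$. Count the 2-colourings of $A_i\cup B_j$ which are constant on components and give $y$ colour 0. Their number is odd iff the graph is connected. It also equals $\sum_\chi a_i(\chi)b_j(\chi)$, where $\chi$ ranges over the colourings of $Y$ with $\chi(y)=0$, and $a_i(\chi)$, $b_j(\chi)$ count the admissible extensions of $\chi$ to $A_i$ and to $B_j$. So the identity matrix of order $N$ has rank at most $2^{|Y|}$ modulo 2. ■

Write $X|_\Delta$ for the projection of a set of tuples $X$ on a set of coordinates $\Delta$. Logarithms are binary.

**Theorem 8** [Shearer, in Chung et al. 1986] *Let $X$ be finite and nonempty. If a random set $\Delta$ contains each coordinate with probability at least $1/2$, then $\log|X|\le2\,\mathbb E\log\big|X|_\Delta\big|$.*

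Finally, consider a finite family of *modules*, each with a multiset of coloured outputs. One module is the *top*, and each of the others has one coloured input. To *assemble* the family is to plug the inputs bijectively into outputs of the same colour so as to obtain a tree.

**Theorem 9** [Esparza 1997] *The family can be assembled iff each colour has as many inputs as outputs, and each colour which occurs is reachable. Here the output colours of the top are reachable, and so are those of any module with a reachable input colour.*

Esparza states this for communication-free Petri nets. The colours are the places, the top is the initial marking, and the other modules are the occurrences of transitions.

## 1.4 Sequential CDGs generate nondeterministic linear time

**Theorem 10** *Every language of $\mathrm{NTIME}(n)$ is $L_{seq}(G)$ for some $G$ without optional, iterative or repetitive categories. Conversely, every $L_{seq}(G)$ is accepted in linear time by a nondeterministic random access machine.*

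**Stack constructions.** Stack symbols can be used as valency names, but distinct names are paired independently, so the order of the stack is lost. We restore it by forcing each dependency which carries a symbol to be created between two dependencies which carry a common name $t_r$.

**Definition 11** *For a category $C$ with head $\#(v)$, a* unit *is a string of three categories*
$$U(C)\;=\;[a/\#(v)/\#(\swarrow c)]\quad\#(\swarrow c)\quad[\nwarrow c\backslash C].$$
*The* gadgets *are the strings*
$$push_r(A)\;=\;[a/\nearrow t_r]\quad U([\#(\swarrow A)/\nearrow t_r]),$$
$$pop_r(A)\;=\;U(\#(\searrow t_r))\quad U([\nwarrow A\backslash\#(\searrow t_r)]).$$
*The auxiliary names $a,c$ are new for each unit and each category $[a/\nearrow t_r]$. The two names $a$ of a gadget are its* results.

A push has four categories, and we call its first word $P'$ and its last word $P$. A pop has six, and we call its third word $Q$ and its last word $Q'$.

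**Lemma 12** *Let $\Gamma$ be a concatenation of gadgets and of categories containing only elementary names. Suppose that replacing each gadget by its results gives a string which reduces to $S$. Then $\Gamma\vdash^*S$ iff the gadgets form a correct sequence of operations.*

**Proof:** (1) Suppose the sequence is correct. By **A** and **D**, reduce each unit $U(C)$ to $[a/\#(v)]\ C$. Then treat the matching couples of a push and a pop, innermost first on each stack. With $t=t_r$, a couple has the form
$$[a/\nearrow t]\ \ [a'/\#(\swarrow A)]\ \ [\#(\swarrow A)/\nearrow t]\ \ \Theta\ \ [b/\#(\searrow t)]\ \ \#(\searrow t)\ \ [b'/\#(\searrow t)]\ \ [\nwarrow A\backslash\#(\searrow t)],$$
where $\Theta$ mentions neither $t$ nor a symbol of stack $r$. Anchor $Q$ by **A** and attach it to $P$ by **D**. Then anchor $P$ and attach it to $Q'$. Then anchor $Q'$ and attach it to $P'$. This leaves $a\,a'\,\Theta\,b\,b'$. In the end every gadget is replaced by its results.

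(2) Suppose $\Gamma\vdash^*S$, so that every valency is consumed by **D**. Fix a stack $r$. An unconsumed valency is visible in the current string. Hence, when a $t_r$-dependency is created, all $t_r$-valencies of the words between its ends have already been consumed. So $t_r$-dependencies do not cross, and nested ones are created from the inside out.

Each push opens two such dependencies and each pop closes two. The pushes and pops of stack $r$ are therefore well bracketed. In each matching couple $\pi$, the word $P$ governs $Q$ and $P'$ governs $Q'$. Let $e(\pi)$ and $e'(\pi)$ be the times at which these two dependencies are created.

The word $P$ of $\pi$ is governed by the word $Q'$ of some couple $\sigma(\pi)$, and $\sigma$ is a permutation of the couples of stack $r$. This dependency is created after $e(\pi)$, since $P$ must first be reduced to its head. It is created before $e'(\sigma(\pi))$, for the same reason applied to $Q'$. Thus $e(\pi)<e'(\sigma(\pi))$, and $\sigma(\pi)$ is not strictly nested in $\pi$.

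The governor of $P$ lies to its right. So the pop of $\sigma(\pi)$ is either the pop of $\pi$ or a later one. A permutation with this property is the identity. Hence the two gadgets of each couple carry the same symbol. ■

**Proof of Theorem 10:** Let $L\in\mathrm{NTIME}(n)$. Call *block* a string $x$ with $43\le|x|<86$. The sequences of blocks whose concatenation is in $L$ form a language $L'\in\mathrm{NTIME}(n)$ over the alphabet of blocks. Apply Corollary 6 to $L'$.

1. **The grammar.** For each move with block $x$ we build two *templates*, one final and one not. A template is a string of $|x|$ categories, with auxiliary names private to it. Write the gadgets of the move, which take at most $3\cdot6+6\cdot4=42$ places, and pad with new elementary names up to length $|x|-1$. Let $o_1,\dots,o_q$ be the results and the padding names, from left to right. Put in front the category $[H/N/o_q/\dots/o_1]$, where $H=S$ if the move is initial and $H=N$ otherwise. Omit $/N$ if the template is final. The lexicon gives the $j$-th category to the $j$-th word of $x$. Each sentence of $L$ of length $l<43$ receives its own categories $[S/s_l/\dots/s_2],s_2,\dots,s_l$, with new names.

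2. **Completeness.** Any other sentence of $L$ splits into blocks. Corollary 6 and Lemma 12 show that it is generated.

3. **Shape of derivations.** Consider a derivation of $S$. Erase all positive arguments, and all categories which consist of an unanchored negative valency. Steps **D** become trivial, and steps **L** and **A** become plain cancellations. Only right arguments remain. So the initial string is in prefix notation: each word is followed by phrases for its arguments, in order.

   Apart from the short sentences, the private names force this string to be a sequence of templates, with exactly the first initial and exactly the last final. The only possible exception is that the third category of a unit is replaced by the third category of another unit.

4. **Soundness.** Second and third members of units alternate in the sentence. Each third member consumes the valency $\swarrow c$ of a second member on its left. By induction on $j$, the $j$-th third member consumes that of the $j$-th second member. They share the private name $c$, so no replacement occurs. Each category of a template belongs to only one word of $W$, so the sentence is the one spelled by the moves. By Lemma 12 and Corollary 6, it is in $L$.

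For the converse, every step removes a category or an argument, so there are $O(n)$ steps. Keep a doubly linked list of the current categories and, for each dual pair, a doubly linked list of those which mention it. Each step is then guessed and checked in constant time. ■

So every language of $\mathrm{NTIME}(n)$ lies in one of the classes which Béchet et al. (2004) proved learnable. This includes all copy languages and non-semilinear languages such as $\{a^{n^2}\mid n\ge1\}$.

**Corollary 13** *There is a 2-valued $G$, without optional, iterative or repetitive categories, such that $L_{seq}(G)$ is NP-complete.*

**Proof:** Take the templates of an NP-complete $L\in\mathrm{NTIME}(n)$. Use a word $\langle\tau,j\rangle$ for each place $j$ of each template $\tau$, with an *active* and an *idle* category.

- For $j>1$, these are the $j$-th category of $\tau$ and a new name $O$.
- For $j=1$, they are $[N/N/o_q/\dots/o_1]$ and $[N/F/N/O/\dots/O]$, with $|\tau|-1$ arguments $O$ and a new name $F$.

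Add four words $s\mapsto[S/S/N]$, $e\mapsto N$, $f\mapsto F$ and $g\mapsto S$.

Split a given $w$, $|w|\ge43$, into blocks $x_1\dots x_m$. Let $T_i$ be the set of templates with block $x_i$ which are initial iff $i=1$ and final iff $i=m$. If some $T_i$ is empty, then $w\notin L$. Otherwise let $y_i$ list the words of the templates of $T_i$, one template after another, and form the sentence
$$s\,y_1\,e\,f^{|T_1|-1}\ \cdots\ s\,y_m\,e\,f^{|T_m|-1}\ g.$$
Prefix notation forces each template to be entirely active or entirely idle. Each idle template consumes one $f$, so exactly one template of each $T_i$ is active, and every such choice satisfies the hypothesis of Lemma 12. Hence the sentence is generated iff $w\in L$. Membership in NP follows from Theorem 10. ■

Unless $\mathrm P=\mathrm{NP}$, no learner of the 2-valued class, however slow, can therefore work with hypotheses recognizable in polynomial time.

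## 1.5 A first available dependency carries one bit

Lemma 12 uses the order in which dependencies are created. Grammars with potentials have no such order, and only the absence of cycles remains. To measure its strength, put
$$Copy(R)=\{ww\mid w\in R\},\qquad\gamma(R)=\limsup_n|R\cap W^n|^{1/n}.$$
A tree on $ww$, with $|w|=n$, has $2n-1$ dependencies. So one bit per dependency corresponds to $\gamma(R)=4$.

**Theorem 14**

1. *If $R$ is regular and $\gamma(R)<4$, then $Copy(R)=L_{FA}(G)$ for some $G$.*
2. *If $R$ is any language and $Copy(R)=L_{FA}(G)$, then $|R\cap W^n|\le4^n\,n^{O(\sqrt n)}$. In particular $\gamma(R)\le4$.*
3. *If $Copy(R)=L_{gen}(G)$, then $|R\cap W^n|\le n^{O(\sqrt n)}$.*

**Corollary 15** *$Copy(W^+)$ has the form $L_{FA}(G)$ if $|W|\le3$, and does not if $|W|\ge5$. It does not have the form $L_{gen}(G)$ if $|W|\ge2$.*

### Sending lattice paths

Let $z$ be a string of $b$ letters $u$ and $b$ letters $v$. Let $f_z(j)$ be the number of $u$'s before the $j$-th $v$, and $g_z(i)$ the number of $v$'s before the $i$-th $u$. Both functions are nondecreasing, and $f_z$ determines $z$. The *area* $\sum_jf_z(j)$ lies between $0$ and $b^2$. So there is a set $Z_b$ of such strings, all of the same area, with
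$$|Z_b|\ge\binom{2b}{b}\Big/(b^2+1)=4^{\,b-o(b)}.$$

**Definition 16** *Fix a name $d$ and let $z\in Z_b$.*

- *A* sender *of $z$ is a sequence of words $u_0u_1\dots u_b$. The potential of $u_i$ has $|f_z^{-1}(i)|$ copies of $\nearrow d$, and one $\swarrow d$ if $i\ge1$.*
- *A* receiver *of $z$ is a sequence of words $v_b\dots v_1v_0$. The potential of $v_j$ has $|g_z^{-1}(j)|$ copies of $\nwarrow d$, and one $\searrow d$ if $j\ge1$.*

Whatever $z$ is, a sender opens $b$ brackets of each dual pair and a receiver closes $b$. So the FA pairing exists iff senders and receivers are well bracketed, and it then links each sender only to its matching receiver.

**Lemma 17** *The dependencies between a sender of $z$ and a matching receiver of $z'$ are acyclic iff $z=z'$.*

**Proof:** The $j$-th $\nearrow d$ from the left is paired with the $j$-th $\searrow d$ from the right. So the governor of $v_j$ is $u_{f_z(j)}$. Likewise the governor of $u_i$ is $v_{g_{z'}(i)}$.

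If $z=z'$, identify $u_i$ and $v_j$, for $i,j\ge1$, with the $i$-th $u$ and the $j$-th $v$ of $z$. Each of them is governed by an earlier letter of $z$, or by $u_0$ or $v_0$. So there is no cycle.

If $z\ne z'$, the equality of the areas gives a $j$ with $i:=f_z(j)>f_{z'}(j)$. In $z'$ the $i$-th $u$ then follows the $j$-th $v$, so $g_{z'}(i)\ge j$. By monotonicity, the set $\{u_i,\dots,u_b,v_j,\dots,v_b\}$ contains the governor of each of its members. Hence it contains a cycle. ■

**Example 18** The strings $z=uvvu$ and $z'=vuuv$ both have area 2. Since $f_z(1)=1=g_{z'}(1)$, sending $z$ to a receiver of $z'$ makes $u_1$ and $v_1$ govern each other.

**Lemma 19** *Let $K$ be a context-free set of nonempty strings of words decorated with potentials. Suppose that each word has at most one negative valency and that the first word has none. Then the sentences underlying those strings of $K$ which have an acyclic FA pairing form a language $L_{FA}(G)$.*

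**Proof:** Take a new name $e$ and consider the words without a negative valency. Give each of them $\searrow e$ unless it is the first such word, and then $\nearrow e$ unless it is the last. This is a finite transduction, so the new language is context-free. The FA pairing links these words in a chain from the first word, and it creates no new cycle.

Take a grammar for the new language in Greibach normal form, with axiom $S$ on no right-hand side. Make all its other nonterminals anchors. For each rule $A\to a^PB_1\dots B_k$, give the word $a$ the type $[A/B_k/\dots/B_1]^P$. Local proofs correspond to derivations and create no dependencies. The first word is the head, and each other word has exactly one governor. So an FA analysis is a tree iff it is acyclic. ■

**Proof of Theorem 14(1):** Let $F_m$ be the set of factors of length $m$ of the strings of $R$. Since $R$ is regular, every factor extends to a string of $R$ by boundedly many words on each side. Thus $\limsup|F_m|^{1/m}<4$, and for some $m\ge2$ there is an injection $c:F_m\to Z_{m-1}$. Let $K$ consist of the decorated strings
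$$x_1\dots x_q\ y\ \ x'_1\dots x'_{q'}\ y\qquad(q,q'\ge0)$$
in which $x_i,x'_i\in F_m$, $|y|<m$ and $x_1\dots x_qy\in R$. The factor $x_i$ is decorated as a sender of $c(x_i)$. The factor $x'_i$ is decorated as a receiver of $c(x'_{q'+1-i})$. The words of $y$ have empty potentials.

For each of the finitely many $y$, the first part ranges over a regular language and $x'_1\dots x'_{q'}$ over a linear context-free one. So $K$ is context-free. The FA pairing exists iff $q=q'$. It then matches $x_i$ with $x'_{q+1-i}$, which is a receiver of $c(x'_i)$. By Lemma 17, it is acyclic iff $x_i=x'_i$ for all $i$. Lemma 19 concludes. ■

**Theorem 20** *For each $L\in\mathrm{NTIME}(n)$ there is an $m$ such that the image of $L$ under the morphism $a\mapsto a^m$ has the form $L_{FA}(G)$. In particular, some $L_{FA}(G)$ is NP-complete.*

**Proof:** Apply Corollary 6, and code the stack symbols injectively in some $Z_b$. Represent the pushes and pops of stack $r$ by senders and receivers with a name $d_r$. Let $m=9(b+1)+1$. For a move with letter $a$, decorate $a^m$ with one empty potential, then the operations of the move, then empty potentials. The sequences of these strings in which exactly the first move is initial form a regular language. By Lemma 17, such a sequence has an acyclic FA pairing iff its operations are correct. Apply Lemma 19. Finally, each $L_{FA}(G)$ is in NP, since an analysis can be guessed and checked. ■

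### No encoding does better

We exchange parts of analyses, as in the interchange lemma of Ogden et al. (1985). Here an exchange may create cycles, and Lemma 7 limits how many sentences the cycles can separate. Averaging over many exchanges gives the exact constant.

**Proof of Theorem 14(2) and (3):** For (2), fix an FA tree analysis of $ww$ for each $w\in R\cap W^n$. View its local proof as a binary tree with leaves $1,\dots,2n$, absorbing unary steps into the nodes. Each node has a span, a head position and a category from a fixed finite set.

1. **Pieces.** Let $t=\lceil\sqrt n\,\rceil$. Going bottom-up, mark a node when at least $t$ of its leaves lie under no node marked so far. Mark the root too. The *piece* of a marked node consists of the nodes for which it is the nearest marked ancestor, itself included. Each piece is connected and has fewer than $2t$ leaves, and there are $\kappa\le2\sqrt n+1$ pieces. The ends of the marked spans cut the sentence into at most $2\kappa$ *intervals*, each contained in one piece.

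2. **Profiles.** An occurrence of a valency is *external* if it is paired outside its interval. The *profile* of $w$ records the span, category and head position of each marked node, and the number of external occurrences of each valency in each interval. There are $n^{O(\sqrt n)}$ profiles.

   In an interval, the external closing occurrences of a dual pair precede the external opening ones. So the profile determines how the external occurrences are paired, when they are identified by interval, valency and rank. Let $X$ be the set of all $w$ having one given profile.

3. **Hybrids.** Let $\mathcal U$ be a set of pieces and let $w,w'\in X$. Take the pieces in $\mathcal U$, with their words and types, from the analysis for $w$, and the other pieces from the analysis for $w'$. The categories at marked nodes agree, so this gives a local proof. By induction from the leaves, the marked nodes keep their head positions. By step 2, the FA pairing exists and pairs the external occurrences as before. So the hybrid is an FA analysis with proper types.

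   Let $\Delta(\mathcal U)$ be the set of $i\le n$ such that exactly one of $i$ and $n+i$ lies in a piece of $\mathcal U$. If $w$ and $w'$ differ on $\Delta(\mathcal U)$, the two halves of the hybrid sentence differ. The hybrid is then not a tree, so it is disconnected.

4. **The bound for one cut.** Let $m(\mathcal U)$ be the number of pairs of valencies with exactly one member in a piece of $\mathcal U$. It is the same for all $w\in X$. Subdivide each of the corresponding dependencies by a new vertex. Let $Y$ consist of these vertices and the head positions of the marked nodes, so that $|Y|\le m(\mathcal U)+\kappa$.

   Let $A_w$ be the graph whose vertices are $Y$ and the positions in $\mathcal U$. Its edges are the following ones, taken from the analysis for $w$:
   - the local dependencies created at nodes in $\mathcal U$;
   - the dependencies between two valencies in $\mathcal U$;
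   - the half on the side of $\mathcal U$ of each subdivided dependency.

   This is well defined, because each end of a local dependency created in a piece is a leaf of that piece or the head of a marked node. Define $B_w$ in the same way from the other pieces. Then $A_w$ and $B_{w'}$ share exactly the vertices $Y$, and their union is the subdivided hybrid. It is connected if $w=w'$, and disconnected if $w$ and $w'$ differ on $\Delta(\mathcal U)$. Choosing one $w$ for each element of the projection, Lemma 7 gives
$$\log\big|X|_{\Delta(\mathcal U)}\big|\le m(\mathcal U)+\kappa.$$

5. **Averaging.** Let $J$ be the set of $i\le n$ such that $i$ and $n+i$ lie in different pieces. If $i<j\le n$, then $i<j<n+i<n+j$, so the paths from $i$ to $n+i$ and from $j$ to $n+j$ meet in the ordered binary tree. As pieces are connected, all $i\notin J$ lie in a single piece, together with their partners $n+i$. So there are fewer than $t$ of them.

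   Put each piece in $\mathcal U$ independently with probability $1/2$. Then $\Delta(\mathcal U)\subseteq J$, and it contains each $i\in J$ with probability $1/2$. A tree analysis has fewer than $2n$ pairs of valencies, and each is cut with probability at most $1/2$. Hence $\mathbb E\,m(\mathcal U)\le n$. By Theorem 8, $\log\big|X|_J\big|\le2(n+\kappa)$, so
$$|X|\le4^{n+\kappa}\,|W|^t.$$
   Summing over the profiles proves (2).

For (3), start from arbitrary FA analyses. There are still $O(n)$ valencies, so the count of profiles is unchanged. Now every hybrid sentence belongs to $L_{gen}(G)$. So all members of $X$ agree on every $\Delta(\mathcal U)$, hence on $J$, and $|X|\le|W|^t$. ■

## 1.6 With free pairing, trees are parsable in polynomial time

The cycles of Lemma 17 cannot be avoided because the pairing is imposed. Free pairing offers exponentially many more candidates, but it makes partial analyses interchangeable.

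**Theorem 21** *For each fixed $G$, one can decide in polynomial time whether a sentence belongs to $L_{free}(G)$, and find a tree analysis if it does.*

We keep one partial solution for each value of a summary made of counts and connections. Bergougnoux et al. (2020) use an idea of this kind for Hamiltonian cycles.

**Definition 22** *An* item *has a span $[i,j]$, a split point $k\in[i,j]$, proper types for the words of the span, a local proof of some category from them, and a partial pairing. Its dependencies must be acyclic. Items are built by four operations:*

1. *choose a type for one word, with $i=k=j$;*
2. *apply a unary local rule;*
3. *combine two adjacent items by a binary local rule, $k$ becoming the end of the left one;*
4. *pair an unpaired opening valency in $[i,k]$ with an unpaired dual one in $[k+1,j]$.*

The tree analyses are exactly the items of category $S$ which span the sentence and have no unpaired valency. Indeed, a tree has no loops, so each pair can be formed when its two words first belong to one item.

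The dependencies of an item form a forest. We give it *ports*:

- an input for each unpaired negative valency, and an output for each unpaired positive one, coloured by the valency and its side of $k$;
- an output at the head word, with a colour of its own;
- an input at the head word if its type has an ordinary head, again with a colour of its own.

Each tree of the forest has exactly one input, at its root. The *signature* of the item consists of $i,k,j$, the category, the number of ports of each colour, and the set of pairs $(c,c')$ such that some tree has an input of colour $c$ and an output of colour $c'$. With $p$ valency names, there are $O(n^{8p+3})$ signatures.

**Lemma 23** *Suppose that the construction of a tree analysis passes through an item $I$. Let $I'$ be an item with the same signature, possibly on other words. Then $I$ can be replaced by $I'$ so as to construct a tree analysis again, changing only the choice of occurrences in the subsequent pairing operations.*

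**Proof:** Modify the final tree in three ways. Add a top vertex above its root. Subdivide each dependency which uses a valency unpaired in $I$. Add a new vertex below the head word of $I$, and move under it the local subordinates which this word acquires after $I$.

Deleting the words of $I$ now leaves a forest of *outer* trees. One contains the top vertex. The others correspond bijectively to the outputs of $I$ from which they hang. Each input of $I$ hangs from a vertex of an outer tree. Give each of these attachments the colour of its port in $I$. The outer trees and the trees of $I$ then form an assembled family of modules.

The conditions of Theorem 9 depend on $I$ only through its signature. So the outer trees can also be assembled with the trees of $I'$. Remove the auxiliary vertices. The two colours of the head are unique, so the subsequent local dependencies are attached to the head word of $I'$, as they must be. Each subsequent pairing uses, in place of an occurrence in $I$, an occurrence in $I'$ of the same valency on the same side of $k$. It is therefore allowed at the same step. All intermediate structures are acyclic, being subgraphs of the new tree. ■

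**Proof of Theorem 21:** Keep a table with at most one item for each signature. Apply the operations to the stored items in all possible ways, discard results with cycles, and store a result if its signature is new. The table has polynomial size, and each operation has polynomially many choices. So saturation takes polynomial time. Accept if a tree analysis is stored.

Suppose that the sentence has a tree analysis, and traverse its construction bottom-up. When the operands of an operation are stored items, its result has the signature of a stored item. Replace the result by that item, using Lemma 23. This changes neither the items in other branches nor the number of remaining operations. At the last operation we obtain a stored tree analysis. ■

**Corollary 24** *If $|W|\ge2$, then $Copy(W^+)$ does not have the form $L_{free}(G)$.*

**Proof:** A construction for $ww$, $|w|=n$, contains an item whose span has length in $(n/2,n]$. In a square, the words of such a span are determined by the rest of the sentence. By Lemma 23, two such items with the same signature cover the same words. So one signature serves at most $|W|^{n/2}$ strings $w$, and polynomially many signatures cannot serve all $|W|^n$. ■

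It remains to compare these languages with respect to learning. The positive part below is the argument of Béchet et al. (2004).

**Proposition 25** *Consider $k$-valued grammars with potentials, without optional or iterative arguments. For every $k$, the classes of their languages $L_{free}$ and $L_{FA}$ are learnable from strings. The class of their languages $L_{gen}$ is not, even for $k=1$ and $|W|=4$.*

**Proof:** We use the following theorem of Shinohara (1991). Suppose that the language grows with the set of lexical entries. Suppose also that, for each finite sample, the inclusion-minimal grammars with at most $m$ entries which cover it define finitely many languages. Then the languages of the grammars with at most $m$ entries have finite elasticity. With decidable membership, this implies learnability (Wright (1989)).

Here $m=k|W|$. Each type of a minimal grammar occurs in a tree analysis of a sentence of the sample. If this sentence has length $n$, the type has fewer than $n$ arguments and fewer than $n$ valencies. Up to renaming, there are finitely many such grammars.

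For $L_{gen}$, let $G_N$ be the rigid grammar
$$c\mapsto[S/X]^{(\nearrow A)^N},\quad a\mapsto[X/X]^{\searrow A\,\nearrow B},\quad b\mapsto[X/X]^{\searrow B\,\nearrow A},\quad d\mapsto X^{(\searrow A)^N}.$$
It generates the sentences $cwd$ where $w$ is a Dyck word on $a,b$ of depth at most $N$. These languages increase strictly with $N$. Their union is generated by the rigid grammar obtained by erasing the valencies named $A$. A class with such a limit point is not learnable (see Kanazawa (1998)). ■

## 1.7 Conclusion and perspectives

The table summarizes the results. The last column concerns $k$-valued grammars without optional or iterative categories.

| Languages | Only trees | Membership, fixed grammar | Copy language on $s\ge2$ letters | Learnable from strings |
|---|---|---|---|---|
| $L_{seq}$ | yes | can be NP-complete | yes | yes (Béchet et al. 2004) |
| $L_{gen}$ | no | polynomial (Dekhtyar and Dikovsky 2008) | no | no |
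| $L_{FA}$ | yes | can be NP-complete | yes for $s\le3$, no for $s\ge5$ | yes |
| $L_{free}$ | yes | polynomial | no | yes |

The count of dependencies which makes tree grammars learnable also fixes their capacity under FA pairing, but it does not make them tractable. Unless $\mathrm P=\mathrm{NP}$, free pairing is the only one of the four definitions which combines trees, polynomial parsing and learnability.

Two boundary cases remain open. One is the copy language on exactly four letters, which would need a code reaching the capacity instead of approaching it. The other is whether Corollary 13 holds for rigid grammars.

## References

Béchet, Denis, Alexander Dikovsky, Annie Foret, and Erwan Moreau. 2004. On learning discontinuous dependencies from positive data. In *9th Conference on Formal Grammar*, pages 1–16. Nancy.

Bergougnoux, Benjamin, Mamadou Moustapha Kanté, and O-joung Kwon. 2020. An optimal XP algorithm for Hamiltonian cycle on graphs of bounded clique-width. *Algorithmica* 82.

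Bodlaender, Hans L., Marek Cygan, Stefan Kratsch, and Jesper Nederlof. 2015. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation* 243.

Book, Ronald V. and Sheila A. Greibach. 1970. Quasi-realtime languages. *Mathematical Systems Theory* 4.

Chung, Fan R. K., Ronald L. Graham, Peter Frankl, and James B. Shearer. 1986. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A* 43.

Cygan, Marek, Jesper Nederlof, Marcin Pilipczuk, Michał Pilipczuk, Johan M. M. van Rooij, and Jakub O. Wojtaszczyk. 2011. Solving connectivity problems parameterized by treewidth in single exponential time. In *Proc. FOCS 2011*.

Dekhtyar, Michael and Alexander Dikovsky. 2008. Generalized categorial dependency grammars. In *Pillars of Computer Science*, LNCS 4800. Springer.

Dekhtyar, Michael, Alexander Dikovsky, and Boris Karlov. 2015. Categorial dependency grammars. *Theoretical Computer Science* 579.

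Dikovsky, Alexander. 2004. Dependencies as categories. In *Proc. Workshop on Recent Advances in Dependency Grammar*, pages 82–89. Geneva.

Esparza, Javier. 1997. Petri nets, commutative context-free grammars, and basic parallel processes. *Fundamenta Informaticae* 31.

Gold, E. Mark. 1967. Language identification in the limit. *Information and Control* 10.

Kanazawa, Makoto. 1998. *Learnable Classes of Categorial Grammars*. CSLI.

Neuhaus, Peter and Norbert Bröker. 1997. The complexity of recognition of linguistically adequate dependency grammars. In *Proc. ACL/EACL 1997*.

Ogden, William, Rockford J. Ross, and Karl Winklmann. 1985. An "interchange lemma" for context-free languages. *SIAM Journal on Computing* 14.

Shinohara, Takeshi. 1991. Inductive inference of monotonic formal systems from positive data. *New Generation Computing* 8.

Wright, Keith. 1989. Identification of unions of languages drawn from an identifiable class. In *Proc. COLT 1989*. Corrigendum by Motoki, Shinohara and Wright in *Proc. COLT 1991*.
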